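\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cp}{\overline{\mathbb C}_+}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{Placing Polytopes in the Stability Region:\\
Near-Optimal $H_\infty$ Controllers of Prescribed Order\\
for a Fixed Number of Inputs and Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller of order $m$ turns a polytope of plants into a family of closed-loop polynomials, which has to lie in the non-convex Hurwitz region. Suppose that the numbers of inputs and outputs are bounded and the polytope is given by its vertices. We show that the largest $H_\infty$ stability margin attainable with order at most $m$ can be found within an additive error $\eps$ in $\exp(O(\log^4N))$ bit operations, where $N$ is the sum of the input length, $m$ and $1/\eps$. The same bound holds for weighted $H_\infty$ design, measured against controllers of margin at least $2\eps$, and for optimal $H_\infty$ model reduction. In these two problems the weights and the model are normalized to have norm at most one.
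\end{abstract}

\section{Introduction}

Let $b/a$ be a strictly proper plant and $y/x$ a proper controller, with $a$ and $x$ monic of degrees $n$ and $m$. The closed-loop polynomial
\begin{equation}\label{cl}
a(s)x(s)+b(s)y(s)
\end{equation}
is monic and can be regarded as a point of $\mathbb R^{n+m}$. Write $\mathcal H^{n+m}$ for the set of points whose polynomials have all roots in the open left half plane. When $(a,b)$ runs over a polytope, so does (\ref{cl}). The designer has to place this polytope in $\mathcal H^{n+m}$, with the margin
\begin{equation}\label{margin}
\min_{(a,b)}\ \inf_{\re s\ge0}\
\frac{|ax+by|}{\sqrt{|a|^2+|b|^2}\,\sqrt{|x|^2+|y|^2}}
\end{equation}
as large as possible. This is the standard $H_\infty$, or gap metric, margin \cite{GS}.

Since $\mathcal H^{n+m}$ is non-convex in general, one usually aims at a convex subset of it. Examples are the polytopes of Nurges \cite{Nur}, the pyramids of Dzhafarov, Esen and B\"uy\"ukk\"oro\u{g}lu \cite{DEB}, and the LMI regions of \cite{HSK}. Such a target may miss every good controller. Exact formulations contain a rank constraint \cite{GA}, and in practice one uses local optimization \cite{AN}. The global methods known to us, such as gridding and real algebraic decision procedures \cite{ABJ,Liu}, have running time bounds exponential in the number of controller parameters.

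Several hardness results have appeared recently. Static output feedback stabilization is NP-hard when the number of inputs or outputs may grow \cite{Lof,ACNT,Liu}. Exact $H_\infty$ approximation by a rational function of degree $m$ is NP-hard already for scalar functions \cite{Rat}, and the algorithm given there has exponent $O(m+1)$. Hankel norm approximation \cite{Glo} is efficient, but its error need not be close to the optimal one.

This paper shows that, for a bounded number of inputs and outputs, design with prescribed order can be carried out globally in time quasi-polynomial in the input length, the order and the inverse accuracy together. The plant may be multivariable and may range over a polytope. No decay rate, damping or pole separation is assumed.

The proof uses no convex target. After a constant loop transformation, every controller is close to a sum of simple fractions with polynomially bounded terms and no larger order (Section 3). The poles can be taken from a small set fixed in advance (Section 4). Finally, the fractions inside and outside a frequency band interact through few bits, so the bands can be designed separately and then joined (Section 5).

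Several ideas are borrowed. Random regularization of eigenvalue conditioning appears in \cite{BKMS}, and Crofton's formula is applied to rational curves in \cite{WT}. Section 4 uses the heavy path device of \cite{ST}. Section 5 combines the expansions of the fast multipole method \cite{GR}, dynamic programming over a dissection \cite{Aro}, and the pruning of sums by their moments \cite{DP}.

\section{Polytopes of plants and their controllers}

Put $\Cp=\{\re s\ge0\}\cup\{\infty\}$. Let $RH_\infty$ denote the real rational matrices without poles in $\Cp$. The \emph{axis} is $i\mathbb R\cup\{\infty\}$.

A plant $A^{-1}B$ with $p$ outputs and $q$ inputs is given by $P=[A\ B]\in RH_\infty^{p\times(p+q)}$. In the scalar case one takes $P=[a\ b]/(s+1)^n$. We set
\[
\mathcal P=\mathrm{conv}\{P_1,\dots,P_\ell\}.
\]
A controller is a proper real rational $q\times p$ matrix $C$, and its order $k$ is its McMillan degree. The column space $V_C(s)$ of $\binom{I}{C(s)}$ extends holomorphically to the Riemann sphere. Its Pl\"ucker coordinates $\xi_\sigma$ are coprime polynomials of degree at most $k$, the first being the pole polynomial of $C$ \cite{MH}.

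The controller \emph{stabilizes} $P$ if $V_C(s)\cap\ker P(s)=\{0\}$ on $\Cp$. In the scalar case this says that (\ref{cl}) is Hurwitz. The projection onto $V_C$ along $\ker P$,
\[
\Pi=\binom{I}{C}(A+BC)^{-1}P,
\]
then belongs to $RH_\infty$, and its blocks are the four usual closed-loop transfer matrices. Given weights $W_0,W_1,W_2\in RH_\infty$, a controller stabilizing all of $\mathcal P$ has
\[
\text{margin }\ \min_{P\in\mathcal P}\|\Pi\|_\infty^{-1},
\qquad
\text{cost }\ \max_{P\in\mathcal P}\|W_0+W_1\Pi W_2\|_\infty .
\]
For scalar plants this margin is (\ref{margin}).

The data are the vertices $P_j$, weights with $\|W_j\|_\infty\le1$, an integer $m\ge1$, and numbers $\eps>0$, $\mu\ge2\eps$, $\gamma\ge0$. All coefficients are rational and are listed in binary. Let $L$ be the length of the data and $N=L+m+\lceil1/\eps\rceil$. Call the problem \emph{feasible} if some controller of order at most $m$ stabilizes $\mathcal P$ with margin at least $\mu$ and cost at most $\gamma$.

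\begin{theorem}\label{main}
Fix $r$, and let all $P_j$ and $W_j$ have at most $r$ rows and columns. There is a deterministic algorithm which, after $\exp(O(\log^4N))$ bit operations, either correctly reports that the problem is infeasible, or returns a controller of order at most $m$, with rational coefficients, that stabilizes $\mathcal P$ with margin at least $\mu-\eps$ and cost at most $\gamma+\eps$. The implied constant depends only on $r$.
\end{theorem}

The proof ends in Section 5. Below, \emph{polynomial} means $N^{O(1)}$ and \emph{exponential} means $2^{N^{O(1)}}$, with constants depending only on $r$.

We use the following fact \cite[Chapters 11 and 14]{BPR}. First-order formulas over the reals with a bounded number of variables admit quantifier elimination in polynomial time. A subset of $\mathbb R$ defined in this way consists of polynomially many intervals. Their endpoints can be located to exponential accuracy in polynomial time, and a finite nonzero endpoint and its inverse are exponentially bounded.

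By Carath\'eodory's theorem, each value $P(s)$ is a convex combination of a bounded number of the $P_j(s)$. So the fact applies to pointwise conditions over $\mathcal P$. In particular, the output can be verified exactly, by testing the stability of one loop and the two inequalities on the axis. The algorithm reports infeasibility if no verified output appears within its time bound. We may therefore \emph{assume from now on that the problem is feasible}.

For $s\in\Cp$ and a $p$-dimensional subspace $V\subset\mathbb C^{p+q}$, define
\[
\psi(s,V)=\min\Bigl\{\eps,\ \sup_{P\in\mathcal P}
\max\bigl(0,\ \mu-\|\Pi\|^{-1},\ \|W_0(s)+W_1(s)\Pi W_2(s)\|-\gamma\bigr)\Bigr\}.
\]
Here $\Pi$ projects onto $V$ along $\ker P(s)$, and $\psi=\eps$ if one of these projections does not exist. If $\psi<\eps$, then $1\le\|\Pi\|\le1/\eps$ for all $P$.

Let $\theta(V,V')$ be the norm of the difference of the orthogonal projections onto $V$ and $V'$. Replacing $V$ by $(I+Z)V$ changes $\Pi$ to $(I+Z)(I+\Pi Z)^{-1}\Pi$. Hence
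\begin{equation}\label{lipV}
|\psi(s,V)-\psi(s,V')|=O(\eps^{-2}\theta(V,V')).
\end{equation}
Replacing $P(s)$ by $P(s)(I+Z)$ changes $\Pi$ to $(I+\Pi Z)^{-1}\Pi(I+Z)$. By feasibility, $P(s)$ has rank $p$ on the compact set $\mathcal P\times\Cp$. The quoted fact bounds its pseudoinverse exponentially. It also bounds the derivatives of the data with respect to the disc variable $z=(1-s)/(1+s)$. Thus, for an exponential $\Lambda_0$,
\begin{equation}\label{lips}
|\psi(s,V)-\psi(s',V)|\le\Lambda_0|z-z'|\qquad(s,s'\in\Cp).
\end{equation}
We put $\eta=c\eps^3$, with a sufficiently small rational constant $c>0$.

For $K\in[0,1]^{p\times q}$ and a $q\times p$ matrix $F$, let $\Gamma(K,F)$ be the column space of
\[
X(K,F)=\binom{I-KF}{F}
=\begin{pmatrix}I&-K\\0&I\end{pmatrix}
\begin{pmatrix}I&0\\F&I\end{pmatrix}\binom I0 .
\]
The factorization shows that, however large $F$ is,
\begin{equation}\label{gap}
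\theta(\Gamma(K,F),\Gamma(K',F'))=O(\|K-K'\|+\|F-F'\|).
\end{equation}

An \emph{expansion of order $k$} is a matrix $K$ together with a sum
\begin{equation}\label{exp}
F(s)=D+\sum_{j=1}^k\frac{R_j}{s-\lambda_j},\qquad \operatorname{rank}R_j\le1,
\end{equation}
whose terms are real or come in conjugate pairs. Poles may be repeated. Extend $\Gamma(K,F(s))$ continuously over the poles and put
\[
\Psi=\max_{0\le\omega\le\infty}\psi\bigl(i\omega,\Gamma(K,F(i\omega))\bigr),
\]
\[
\Phi_F=\det\bigl(P_1X(K,F)\bigr),\qquad
\chi=\Phi_F\prod_{j=1}^k\frac{s-\lambda_j}{s+1}.
\]
The pole polynomial of $F$ divides $\prod(s-\lambda_j)$, so $\chi\in RH_\infty$. The two polynomials coincide if the poles are distinct and the residues are nonzero. In that case we call the expansion \emph{simple}, and by the Cauchy--Binet formula $\chi$ vanishes in $\Cp$ exactly where $\Gamma$ meets $\ker P_1$ nontrivially.

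Call an expansion \emph{stable} if $\chi$ has no zero in $\Cp$. Expansions with $\Psi<\eps$ have the following properties.
\begin{itemize}
\item[(a)] If the expansion is simple, or has no pole on the axis, then $\chi\ne0$ on the axis. So a continuous deformation through such expansions preserves stability.
\item[(b)] Suppose that no pole is on the axis and $\nu$ poles are to the right of it. By the argument principle, the increment of $\arg\Phi_F(i\omega)$ over $[0,\infty]$ is a multiple of $\pi$. It equals $\pi\nu$ exactly when the expansion is stable.
\item[(c)] If the expansion is stable, $k\le m$ and $\det(I-KD)\ne0$, then $C=F(I-KF)^{-1}$ has the order, margin and cost required in Theorem \ref{main}. Indeed, $V_C=\Gamma(K,F)$, so $C$ has the same McMillan degree as $F$ and stabilizes $P_1$. No closed-loop pole reaches the axis as the plant moves in $\mathcal P$.
\end{itemize}
Finally, $(P_1X)^{-1}P_1=[I\ K]\Pi$. So wherever $F$ is finite and $\psi<\eps$,
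\begin{equation}\label{phase}
\Phi_{F+Z}/\Phi_F=1+O(\|Z\|/\eps)\qquad(\|Z\|\le\eps).
\end{equation}

\section{Expansions with bounded terms}

The partial fractions of a controller may be enormous and cancel one another. A suitable $K$ and a small shift of the poles remove this difficulty.

\begin{theorem}\label{bounded}
There are a polynomial integer $T$ and an exponential integer $\Lambda$, depending only on $N$ and $r$, such that every feasible problem has a stable expansion
\begin{equation}\label{atoms}
F(s)=D+\sum_{j=1}^k\frac{\alpha_jU_j}{s-\alpha_j-i\beta_j},\qquad k\le m,
\end{equation}
with $\Psi\le\eps/4$ and
\[
\|D\|,\|U_j\|\le T,\qquad 1/\Lambda\le|\alpha_j|\le\Lambda,\qquad|\beta_j|\le\Lambda .
\]
Here $\alpha_j$ and $\beta_j$ are real, so each term has norm at most $T$ on the axis.
\end{theorem}

\begin{proof}
Take a feasible controller $C$ of order $k\le m$. By the maximum principle, $\psi(s,V_C(s))=0$ on $\Cp$. Perturb the state matrix of a minimal realization so that its eigenvalues are distinct and $\psi\le\eta$ on $\Cp$.

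\emph{Zeros of the Pl\"ucker coordinates.}
In the disc variable, replace $V_C(z)$ by $V_C(\rho z)$, where $1-\eta/\Lambda_0\le\rho\le1$. By (\ref{lips}) we still have $\psi\le2\eta$ on $\Cp$, so stability is kept. The nonzero $\xi_\sigma$, regarded as binary forms of degree $k$, have $O(m)$ zeros on the sphere. Choose $\rho$ so that their distances from the unit circle are at least a constant times $\eta/(m\Lambda_0)$.

Return to the variable $s$ and keep the name $C$. Every nonzero $\xi_\sigma$ now has degree exactly $k$, and the set $E$ of their zeros satisfies
\[
|\re e|\ge1/Q,\qquad |e|\le Q\qquad(e\in E)
\]
for an exponential $Q$, which we take much larger than $m$. Put
\[
d(s)=\dist(s,E)+1/Q .
\]
If $k=0$, there are no poles, and only the bound on $D$ below is needed.

\emph{Choice of $K$.}
Take $K$ uniformly at random in $[0,1]^{p\times q}$ and put $F=C(I+KC)^{-1}$, so that $\Gamma(K,F)=V_C$. The pole polynomial of $F$ is proportional to
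\[
f_K=\sum_\sigma c_\sigma(K)\xi_\sigma=f_0\det(I+KC),
\]
where the $c_\sigma$ are the maximal minors of $[I\ K]$. It has $k$ simple zeros for $K=0$, and hence for almost every $K$. For such $K$, the partial fractions of $F$ form a simple stable expansion (\ref{exp}). Jacobi's formula gives
\begin{equation}\label{res}
F_{ba}=\frac1{f_K}\frac{\partial f_K}{\partial K_{ab}},
\qquad
(R_j)_{ba}=-\frac{\partial\lambda_j}{\partial K_{ab}} .
\end{equation}

Normalize the leading coefficients $u_\sigma$ of the $\xi_\sigma$ to form a unit vector. The polynomials $c_\sigma$ are linearly independent. By compactness of the unit sphere, there is a constant $c_0>0$ such that $|\sum u_\sigma c_\sigma(K)|\ge c_0$ with probability at least $3/4$. In this event $\|D\|=O(1)$ by (\ref{res}). Also $|\lambda_j|<Q^2$ for all $j$, because $\xi_\sigma(s)=u_\sigma s^k(1+O(m/Q))$ for $|s|\ge Q^2$.

To bound the residues, fix all entries of $K$ except $t=K_{ab}$. Then $f_K=f+tg$. The zeros that move with $t$ trace a root locus contained in the algebraic curve $\im(f\bar g)=0$, of degree at most $2m$. No point is visited twice, since $t=-f/g$. By Crofton's formula, the length of this curve in a disc of radius $R$ is $O(mR)$. Summing over dyadic annuli around each $e\in E$ gives
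\[
\int_0^1\sum_{|\lambda_j|\le Q^2}\frac{|\lambda_j'(t)|}{d(\lambda_j)}\,dt
\le\sum_{e\in E}\ \int_{\text{locus},\ |s|\le Q^2}\frac{|ds|}{|s-e|+1/Q}
=O(m^2\log Q).
\]
By (\ref{res}), Fubini's theorem and Markov's inequality, some $K$ in the preceding event satisfies
\begin{equation}\label{resbound}
\|R_j\|\le T_0\,d(\lambda_j)\quad\text{for all }j,\qquad 1\le T_0=O(m^2\log Q).
\end{equation}

\emph{Shift of the poles.}
Choose $\vartheta\in[0,1)$ so that every $\vartheta+\log_2d(\lambda_j)$ is at least $1/(3m)$ away from the integers. Put
\[
h(s)=2^{\lfloor\vartheta+\log_2d(s)\rfloor}.
\]
Then $d/2\le h\le2d$ and $h(\bar s)=h(s)$. Since $d$ is $1$-Lipschitz, $h$ is constant on each disc
\begin{equation}\label{disc}
|s-\lambda_j|\le d(\lambda_j)/(10m).
\end{equation}
For $0\le\tau\le\tau_0:=\eta/(m^3T_0)$, consider
\[
F_\tau(s)=D+\sum_j\frac{R_j}{s+\tau h(\lambda_j)-\lambda_j}.
\]

We compare $F_\tau(s)$ with $F(s+\tau h(s))$ for $s=i\omega$. Their $j$th terms agree if $s$ lies in (\ref{disc}). Otherwise put $\Delta=|s-\lambda_j|$. Both $d(s)$ and $d(\lambda_j)$ are at most $11m\Delta$, so both shifts are at most $22m\tau\Delta\le\Delta/2$. By (\ref{resbound}), the terms differ by $O(m^2T_0\tau)$. Hence, for all but finitely many $\omega$,
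\[
\|F_\tau(s)-F(s+\tau h(s))\|=O(\eta).
\]
On the axis we also have $h(s)\le4\dist(s,E)$. Passing from $s$ to $s+\tau h(s)$ therefore multiplies each nonzero $\xi_\sigma$ by $1+O(m\tau)$, and moves $V_C$ by $O(m\tau)$. With (\ref{gap}) and continuity, this gives
\[
\theta\bigl(\Gamma(K,F_\tau(s)),V_C(s)\bigr)=O(\eta)
\]
on the whole axis. By (\ref{lipV}), $\Psi\le\eps/4$ for every $\tau$.

Two poles with the same value of $h$ move together. Two with different values lie outside each other's discs (\ref{disc}) and cannot meet. So all the expansions $F_\tau$ are simple, and they are stable by (a).

For each $j$, the inequality
\[
|\re\lambda_j-\tau h(\lambda_j)|<\tau_0d(\lambda_j)/(5m)
\]
holds on a set of $\tau$ of length at most $4\tau_0/(5m)$. Choose $\tau\in[0,\tau_0]$ outside these $k$ sets. The real parts $\alpha_j$ of the new poles then satisfy $|\alpha_j|\ge\tau_0/(5mQ)$ and $\|R_j\|\le(5mT_0/\tau_0)|\alpha_j|$. The new poles have modulus $O(Q^2)$. This proves the theorem.
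\end{proof}

\section{A small set of poles}

Rounding $\beta_j$ requires an error much smaller than $|\alpha_j|$, and a grid of that mesh may have exponentially many points. We avoid such a grid by deforming the frequency axis.

Put $\delta=\eta/(mT)$, and take an exponential integer $\Lambda_1\ge\max(\Lambda/\delta,2\Lambda_0/\eta)$. We first compute polynomially many multiples of $1/\Lambda_1$,
\[
0=t_0<t_1<\dots<t_b=2\Lambda,
\]
such that for every subspace $V$ and every $l$,
\begin{equation}\label{osc}
|\psi(i\omega,V)-\psi(i\omega',V)|\le\eps/8\qquad(\omega,\omega'\in[t_l,t_{l+1}]).
\end{equation}
To do so, take an $\eta$-net of subspaces with Gaussian rational bases. It has polynomial size. For each $V$ in the net and each integer $0\le j\le\eps/\eta$, locate the boundary points of $\{\omega\in[0,2\Lambda]:\psi(i\omega,V)>j\eta\}$. Include the nearest multiples of $1/\Lambda_1$ on both sides of each point. A resulting interval either has length $1/\Lambda_1$, so that (\ref{lips}) applies, or has no such point in its interior. In both cases the oscillation is at most $\eta$ for $V$ in the net. Then (\ref{lipV}) gives (\ref{osc}).

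Next, let $\mathcal R=-\mathcal R$ be a set of binary floating point numbers which approximates every number in $[1/\Lambda_1,4\Lambda]$ with relative error at most $\delta/(2m+4)$. Polynomially many numbers suffice. Let $\Sigma$ consist of the sums of at most $2\log_2(m+2)$ elements of $\mathcal R$, and put
\[
\mathcal B=\{t_l+(t_{l+1}-t_l)x/y:\ 0\le l<b,\ \ x,y\in\Sigma,\ \ 0\le x\le y,\ \ y>0\}.
\]
Let $\mathcal U$ consist of the $q\times p$ matrices $uv^{\top}$ of norm at most $2T$, where $\|u\|,\|v\|\le2T$ and the entries of $u,v$ lie in $\delta\mathbb Z[i]$.

An \emph{atom} is a function
\[
\frac{\alpha U}{s-\alpha}\quad(U\text{ real})
\qquad\text{or}\qquad
\frac{\alpha U}{s-\alpha-i\beta}+\frac{\alpha\overline U}{s-\alpha+i\beta},
\]
with $U\in\mathcal U$, $\beta\in\mathcal B$, $\alpha\in\mathcal R$ and $1/(2\Lambda)\le|\alpha|\le2\Lambda$. Its order is $1$ or $2$ respectively, and in the first case we put $\beta=0$. The number $M$ of atoms is $N^{O(\log N)}$, and each has polynomial bit length.

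Let $\mathcal K$ be the set of real pairs $(K,D)$ with entries in $\lceil1/\delta\rceil^{-1}\mathbb Z$ such that $K\in[0,1]^{p\times q}$, $\|D\|\le2T$ and $\det(I-KD)\ne0$. It has polynomial size.

\begin{theorem}\label{finite}
Every feasible problem has a stable expansion of order at most $m$ with $\Psi\le\eps/2$, in which $(K,D)\in\mathcal K$ and $F-D$ is a sum of atoms.
\end{theorem}

\begin{proof}
Start from (\ref{atoms}), and write $U_j=u_jv_j^\top$ with $\|v_j\|=1$. Respecting conjugation, round $K,D,u_j,v_j$ to their grids, $\alpha_j$ to $\mathcal R$, and $\beta_j$ to a multiple of $1/\Lambda_1$. We can keep $\det(I-KD)\ne0$. Indeed, this is a nonzero polynomial in $D$ which is affine in each entry, so it cannot vanish at all vertices of a grid cell.

Along the segment joining the old and new parameters, $F$ changes on the axis by $O(mT\delta)=O(\eta)$. By (\ref{gap}), (\ref{lipV}) and (a), stability is preserved and $\Psi$ grows by $O(\eta/\eps^2)$.

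It remains to move the $\beta_j$ into $\pm\mathcal B$. Let $x_1<\dots<x_n$, $n\le m+2$, be multiples of $1/\Lambda_1$ in $[0,2\Lambda]$. We claim that there are $y_1<\dots<y_n$, one of which is a marked point $y_*$, such that
\[
1-\delta\le\frac{y_{j+1}-y_j}{x_{j+1}-x_j}\le1+\delta
\]
and each $y_j-y_*$ is a sum of at most $\log_2n$ elements of $\mathcal R$.

This is trivial for $n=1$. Otherwise cut the sequence at a largest gap, of length $g$, and apply induction to both parts. Place the two new parts with a gap $g$ between them. The distance between their marked points lies in $[g,\min(2ng,4\Lambda)]$. A translation of one part by at most $\delta g$ puts this distance in $\mathcal R$ and alters no other gap. Keep the marked point of the part with more points. The other part has at most $n/2$ points, and each of them needs one more summand. The claim follows.

Apply the claim to $t_l$, $t_{l+1}$ and the distinct $\beta_j$ between them. All differences of the $y_j$ lie in $\Sigma$, so
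\[
\phi(x_j):=t_l+(t_{l+1}-t_l)\frac{y_j-y_1}{y_n-y_1}\in\mathcal B .
\]
Extend $\phi$ linearly between these points, as the identity beyond $2\Lambda$, and as an odd function. It maps each $[t_l,t_{l+1}]$ onto itself, and all its slopes are $1+O(\delta)$.

Let $\widetilde F$ be obtained by replacing each $\beta_j$ with $\phi(\beta_j)$. Since
\[
\phi(\omega)-\phi(\beta_j)=(1+O(\delta))(\omega-\beta_j),
\]
we have $\|\widetilde F(i\phi(\omega))-F(i\omega)\|=O(\eta)$ for all $\omega$. By (\ref{osc}),
\[
\Psi\le\eps/4+\eps/8+O(\eta/\eps^2)\le\eps/2 .
\]
The same estimate holds for every convex combination of $\phi$ and the identity. So $\widetilde F$ is stable by (a).
\end{proof}

\section{Search over frequency bands}

From now on, a \emph{sum} is a list of atoms of total order at most $m$. An atom \emph{belongs} to a closed interval $J$ if $\beta\in J$ and $|\alpha|\le|J|$.

We build a binary tree of intervals with root $[-4\Lambda,4\Lambda]$, to which all atoms belong. If some atom belongs to $J$, split $J$ at a point of its middle third whose distance from the $\beta$ of every atom is at least $|J|/(10M)$. One of $M+1$ equally spaced points will do. The tree has depth $O(\log\Lambda)$, and at most $M$ intervals are split at each depth. For every interval $J$ of the tree and every atom,
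\begin{equation}\label{sep}
\dist(\beta,\partial J)\ge|J|/(10M).
\end{equation}

Put $J_+=J\cap[0,\infty]$. With a split interval $J$ we associate three kinds of sums, each with a test set of frequencies.
\begin{itemize}
\item[-] \emph{Inner} sums use atoms belonging to $J$. The test set is $[0,\infty]\setminus J$.
\item[-] \emph{Outer} sums use atoms not belonging to $J$. The test set is $J_+$.
\item[-] \emph{Top} sums use atoms belonging to $J$ but to neither child. The test set is $[0,\infty]$.
\end{itemize}
Put $\zeta=\eta/(m^2\lceil\log_2\Lambda\rceil)$, so that $1/\zeta$ is polynomial.

\begin{theorem}\label{sign}
For each split interval and each of the three kinds, sums can be given signatures, computable in polynomial time, which take at most $\exp(O(\log^4N))$ values. Two sums with the same signature have the same order and the same number of poles to the right of the axis, and they differ by at most $\zeta$ on the test set.
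\end{theorem}

\begin{proof}
Put $\varrho(\omega)=\max\{\dist(\omega,\partial J),\,|J|/(20M)\}$. Every pole $\lambda$ of the sum satisfies
\[
|i\omega-\lambda|\ge\varrho(\omega)/2
\]
on the test set. Since $\omega,\beta\ge0$, it is enough to check this for $\lambda=\alpha+i\beta$. If an endpoint of $J$ lies between $\omega$ and $\beta$, use (\ref{sep}). In the remaining cases $\omega\in J$ and $|\alpha|>|J|/3$, while $\varrho(\omega)\le|J|/2$.

On the disc $|s-i\omega|\le\varrho(\omega)/4$ we therefore have $|s-\lambda|\ge|i\omega-\lambda|/2\ge|\alpha|/2$. So the sum is holomorphic there, with norm at most $4mT$.

Inner and top sums have norm at most $\zeta/2$ where $\dist(\omega,J)\ge4mT|J|/\zeta$. On the rest of the test set, $\varrho$ runs through $O(\log(MmT/\zeta))=O(\log^2N)$ dyadic ranges. That part can thus be covered by $O(\log^2N)$ discs $|s-i\omega|\le\varrho(\omega)/8$ with rational centres in the test set.

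On each disc, expand the sum in the variable $8(s-i\omega)/\varrho(\omega)$. The $j$th coefficient has norm at most $4mT2^{-j}$. Record the first $O(\log N)$ coefficients to a sufficiently small inverse polynomial accuracy. This takes $O(\log^2N)$ bits, and sums with the same record differ by at most $\zeta$ on the disc. The signature consists of all these records and the two counts.
\end{proof}

We can now compute \emph{nets} of outer and of top sums. Start with the empty sum and perform $m$ rounds. In each round, add one permitted atom to each stored sum in all ways that keep the order at most $m$, and store one result for each new signature. By induction on the number of atoms, every sum of the given kind is within $m\zeta$, on its test set, of a stored sum with the same two counts.

Fix $(K,D)\in\mathcal K$. We compute a set $\mathcal L_J$ of inner sums for every interval, treating children before parents. For a leaf, $\mathcal L_J$ contains only the empty sum. If $J$ has children $J'$ and $J''$, the \emph{candidates} are the sums
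\[
f=f_0+f'+f''
\]
of order at most $m$, with $f_0$ in the top net, $f'\in\mathcal L_{J'}$ and $f''\in\mathcal L_{J''}$. For each candidate $f$ and each $g$ in the outer net, consider
\[
\Psi_J(g+f)=\max_{\omega\in J_+}\psi\bigl(i\omega,\Gamma(K,D+g(i\omega)+f(i\omega))\bigr).
\]
If this is less than $\eps$, give the pair $(g,f)$ a \emph{key} consisting of
\begin{itemize}
\item[-] the sum $g$ and the inner signature of $f$;
\item[-] the integer $\lceil\Psi_J(g+f)/\zeta\rceil$;
\item[-] an integer within $1$ of the increment of $\arg\Phi_{D+g+f}(i\omega)$ over $J_+$.
\end{itemize}
Keep one candidate for each key that occurs. These candidates form $\mathcal L_J$.

\begin{proof}[Proof of Theorem \ref{main}]
Run this procedure for every $(K,D)\in\mathcal K$. For each sum $f$ kept at the root, put $F=D+f$ and test the controller $F(I-KF)^{-1}$ exactly.

A key is computable in polynomial time by the fact quoted in Section 2. For its last entry, one follows the signs of $\im(w\Phi(i\omega))$ for a fixed finite set of directions $w$. That entry is polynomially bounded, since $\Phi$ has polynomial degree. By Theorem \ref{sign}, the nets and the sets of keys have size $\exp(O(\log^4N))$. The sets $\mathcal L_J$, the sets of candidates and the total running time obey bounds of the same form.

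It remains to show that some tested controller is acceptable. Take the expansion of Theorem \ref{finite}, with its pair $(K,D)$. We modify it each time an interval $J$ is treated, changing only atoms that belong to $J$, so that its inner part comes to lie in $\mathcal L_J$. The order and stability will be preserved, and $\Psi$ will stay at most $3\eps/4$.

Suppose that the inner parts at both children already lie in their sets. First replace the top part by its approximation from the top net. This changes $F$ by at most $m\zeta$ on the axis and preserves $\nu$. So $\Psi$ grows by $O(m\zeta/\eps^2)$, and the expansion stays stable by (\ref{phase}) and (b).

Now $F=D+g_0+f$, where $g_0$ is an outer sum and $f$ is a candidate. Choose $g$ in the outer net within $m\zeta$ of $g_0$ on $J_+$. Then $\Psi_J(g+f)<\eps$, so $(g,f)$ has a key. Let $\tilde f\in\mathcal L_J$ be the candidate kept for that key, and put
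\[
\widetilde F=D+g_0+\tilde f .
\]
It has the same order and the same $\nu$ as $F$.

At frequencies in $[0,\infty]\setminus J$, the functions $F$ and $\widetilde F$ differ by at most $\zeta$. On $J_+$ they need not be close, and we compare them through the chain
\[
g_0+f,\qquad g+f,\qquad g+\tilde f,\qquad g_0+\tilde f .
\]
The first and last steps have size at most $m\zeta$, and the middle step preserves the key. By (\ref{lipV}) and (\ref{gap}), $\Psi$ again grows by $O(m\zeta/\eps^2)$.

By (\ref{phase}) and the last entry of the key, the increments of $\arg\Phi_F$ and $\arg\Phi_{\widetilde F}$ over $[0,\infty]$ differ by at most $2+O(m\zeta/\eps)<\pi$. Both are multiples of $\pi$, so they are equal. By (b), $\widetilde F$ is stable.

If no atom of the original expansion belongs to $J$, the inner part is still empty when $J$ is treated. Nothing changes then, because signatures record the order. Each original atom belongs to $O(\log\Lambda)$ intervals. The total growth of $\Psi$ is therefore
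\[
O(m\log\Lambda)\cdot O(m\zeta/\eps^2)=O(\eta/\eps^2)\le\eps/4,
\]
which justifies the bound $3\eps/4$ at every step. At the root the whole sum is inner, so it is one of the sums tested. It passes the test by (c).
\end{proof}

\section{Optimal margins and model reduction}

Let $\mu^*$ be the supremum of the margins of the controllers of order at most $m$ that stabilize $\mathcal P$. Put $\mu^*=0$ if there are none.

\begin{theorem}
For matrices of bounded size with rational coefficients and for rational $0<\eps\le1/2$, each of the following tasks takes $\exp(O(\log^4N))$ bit operations.
\begin{itemize}
\item[(i)] Compute $\mu^*$ within $\eps$ and, if $\mu^*>\eps$, find a controller of order at most $m$ that stabilizes $\mathcal P$ with margin at least $\mu^*-\eps$.
\item[(ii)] Given $H\in RH_\infty$ with $\|H\|_\infty\le1$, find $C\in RH_\infty$ of McMillan degree at most $m$ such that
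\[
\|H-C\|_\infty\le\eps+\inf\{\|H-C'\|_\infty:\ C'\in RH_\infty,\ \deg C'\le m\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem \ref{main} with accuracy $\eps'=\eps/4$.

For (i), take zero weights, $\gamma=0$ and all $\mu=2\eps',3\eps',\dots$ not exceeding $1$. If no controller is returned, then $\mu^*\le2\eps'$. Otherwise the largest successful $\mu$ satisfies $|\mu-\mu^*|\le\eps'$, and its controller has margin at least $\mu-\eps'$.

For (ii), take the single plant $[I\ 0]$ and the weights $W_0=H$, $W_1=-[0\ I]$, $W_2=\binom I0$. The stabilizing controllers are then the elements of $RH_\infty$. The cost is $\|H-C\|_\infty$ and the margin is $(1+\|C\|_\infty^2)^{-1/2}$. A cost at most $1$ is attained by $C=0$, and any such cost forces a margin of at least $1/\sqrt5$. So take $\mu=1/3$ and let $\gamma$ run over a grid in $[0,1]$ which contains $1$ and has mesh at most $\eps'$. The least successful $\gamma$ gives the required $C$.
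\end{proof}

Consequently, with bounded matrix sizes and inverse polynomial accuracy, neither problem is NP-hard unless every problem in NP can be solved in quasi-polynomial time. The algorithm is not meant for practical use, and we do not know whether its running time can be made polynomial in $N$.

\begin{thebibliography}{99}
\bibitem{ACNT} A. A. Ahmadi, A. Chaudhry, I. Narang, Y. Tang, Complexity of output feedback stabilization, arXiv:2609.20636.
\bibitem{ABJ} B. D. O. Anderson, N. K. Bose, E. I. Jury, Output feedback stabilization and related problems: solution via decision methods, IEEE Trans. Automat. Control 20 (1975).
\bibitem{AN} P. Apkarian, D. Noll, Nonsmooth $H_\infty$ synthesis, IEEE Trans. Automat. Control 51 (2006).
\bibitem{Aro} S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems, J. ACM 45 (1998).
\bibitem{BKMS} J. Banks, A. Kulkarni, S. Mukherjee, N. Srivastava, Gaussian regularization of the pseudospectrum and Davies' conjecture, Comm. Pure Appl. Math. 74 (2021).
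\bibitem{BPR} S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.
\bibitem{DP} C. Daskalakis, C. Papadimitriou, Sparse covers for sums of indicators, Probab. Theory Related Fields 162 (2015).
\bibitem{DEB} V. Dzhafarov, \"O. Esen, T. B\"uy\"ukk\"oro\u{g}lu, Pyramidal polytopes in the stability region, arXiv:1810.09839.
\bibitem{GA} P. Gahinet, P. Apkarian, A linear matrix inequality approach to $H_\infty$ control, Int. J. Robust Nonlinear Control 4 (1994).
\bibitem{GS} T. T. Georgiou, M. C. Smith, Optimal robustness in the gap metric, IEEE Trans. Automat. Control 35 (1990).
\bibitem{Glo} K. Glover, All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds, Int. J. Control 39 (1984).
\bibitem{GR} L. Greengard, V. Rokhlin, A fast algorithm for particle simulations, J. Comput. Phys. 73 (1987).
\bibitem{HSK} D. Henrion, M. \v{S}ebek, V. Ku\v{c}era, Positive polynomials and robust stabilization with fixed-order controllers, IEEE Trans. Automat. Control 48 (2003).
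\bibitem{Liu} Z. Liu, Computational complexity of static output feedback stabilization, arXiv:2610.00390.
\bibitem{Lof} J. L\"ofberg, Static output-feedback stabilization is NP-hard, arXiv:2609.16886.
\bibitem{MH} C. Martin, R. Hermann, Applications of algebraic geometry to systems theory: the McMillan degree and Kronecker indices of transfer functions as topological and holomorphic system invariants, SIAM J. Control Optim. 16 (1978).
\bibitem{Nur} \"U. Nurges, Robust pole assignment via reflection coefficients of polynomials, Automatica 42 (2006).
\bibitem{Rat} Scalar $H_\infty$ rational approximation is NP-hard, arXiv:2612.46146.
\bibitem{ST} D. D. Sleator, R. E. Tarjan, A data structure for dynamic trees, J. Comput. System Sci. 26 (1983).
\bibitem{WT} E. Wegert, L. N. Trefethen, From the Buffon needle problem to the Kreiss matrix theorem, Amer. Math. Monthly 101 (1994).
\end{thebibliography}

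\end{document}
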